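\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{obs}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\halt}{\mathrm{halt}}

\title{Termination of Linear Constraint Loops\\ from a Given State Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear constraint loop is a program in which each state is related to the next by one fixed system of linear inequalities. Such loops are a basic model in program verification, and they also describe linear control systems with convex constraints. They contain no case distinctions, and it has been open whether their termination can be decided.

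We prove that termination from a given initial state is undecidable over the reals, the rationals and the integers, even for one fixed loop. The proof uses deformed cubes with large shadows to force a case distinction by convex constraints. It follows that membership in the maximal controlled invariant set of a linear system with one input is undecidable. We also show that over the reals the initial state is essential: termination from all states is decidable in polynomial space.
\end{abstract}

\section{Introduction}

Linear inequalities are a standard way to describe one step of a process whose behavior is only partly determined. A program analyzer uses them to summarize the body of a loop, and a control engineer uses them to say which moves of a plant are safe. Questions about a fixed number of steps are then linear programs.

The most basic question about an unbounded number of steps is whether the process can go on forever. If a step may choose among several systems of inequalities, this is undecidable, since the choice can encode the instructions of a machine. With a single system, the average of two runs is again a run, and it is not clear how to prevent a mixture of instructions.

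In this paper we show that mixtures can be prevented, so that a single system already simulates a Turing machine.

\subsection{Linear Constraint Loops}

A (single-path) \emph{linear constraint loop} in $n$ variables is a system
\begin{equation}\label{eq:loop}
Ax+A'x'\le b,\qquad A,A'\in\Q^{m\times n},\quad b\in\Q^m .
\end{equation}
A \emph{run} is a sequence $x_0,x_1,\dots$ in which every pair $(x,x')=(x_t,x_{t+1})$ satisfies~(\ref{eq:loop}). The variables may range over $\R$, $\Q$ or $\Z$. The loop \emph{terminates from $x_0$} if no infinite run starts at $x_0$. It \emph{terminates uniformly} if it has no infinite run at all.

\subsection{Decidability of Termination}

Ben-Amram, Genaim and Masud~\cite{BGM} studied termination of integer loops, with and without a condition on the initial state. They proved undecidability when~(\ref{eq:loop}) may contain an irrational coefficient. For rational coefficients they left decidability open, and proved EXPSPACE-hardness for a partially specified initial state. The survey~\cite{BGOW} describes the later work. To our knowledge, both termination problems have remained open over all three domains.

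We settle termination from a given state over all three domains. There is one fixed loop for which it is undecidable (Theorem~\ref{thm:main}). We also settle uniform termination over $\R$, with the opposite answer: it is decidable (Theorem~\ref{thm:uniform}). We do not settle uniform termination over $\Q$ or $\Z$.

The first result carries over to two other settings. For a linear system with one input and a symmetric polytope of safe states, it is undecidable whether a given state can be kept safe forever. This is the membership problem for the maximal controlled invariant set, a basic object of constrained control~\cite{Bla}. It is also undecidable whether the state distribution of a Markov decision process can be kept in a polytope, starting from a given distribution.

\subsection{Earlier Algorithms and Lower Bounds}

If $x'$ is an affine function of $x$, uniform termination is decidable over $\R$~\cite{Tiw}, over $\Q$~\cite{Bra} and over $\Z$~\cite{HOW}. Termination of such loops from a given state includes the Positivity Problem for linear recurrences~\cite{OW}. Our loop is nondeterministic and says nothing about that problem.

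Beyond the affine case, termination is decidable for octagonal constraints~\cite{BIK}, and uniform termination over $\R$ is decidable for two variables~\cite{GLOW}. For general loops there are sufficient conditions in both directions, such as linear ranking functions~\cite{PR} and geometric nontermination arguments~\cite{LH}.

For linear control systems without state constraints, reachability is undecidable for certain nonconvex input sets and Positivity-hard for convex polytopes~\cite{FOPSW}. For Markov decision processes, safety of the distribution is decidable if the initial distribution is quantified existentially or universally~\cite{AGV}. For a given initial distribution, the problem was known to be as hard as Skolem-type questions on recurrences~\cite{AGV,ACMZ}.

\subsection{Relation to Shadows of Deformed Cubes}

Our starting point is the lower bound of G\"artner, Jaggi and Maria~\cite{GJM} for regularization paths. They use the Goldfarb cube, all of whose $2^d$ vertices appear in a two-dimensional shadow~\cite{Gol,AZ}. After dualizing and stretching, a position in a plane forces a convex program to make $d$ binary choices, each in a unique way. The inequalities of the cube are the same at every level, so they form a loop. We let the number of levels go to infinity and use the forced choices to drive a machine.

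Several other ingredients are known. The cube in Section~\ref{sec:example} is of Klee--Minty type, and large shadows of such cubes were found in~\cite{GHOT}. Similar folding inequalities appear in~\cite{BN}, and the link between the tent map and the square is used in~\cite{Yar}. We store stacks in real numbers as in~\cite{KCG}. We give each instruction its own copy of the variables, as in disjunctive programming~\cite{Bal}, and these variables are formal moments, as in~\cite{LHPT}. The new point is that a fixed linear relaxation of this kind can be exact along every infinite run from a given state.

\section{Sweeping Machines}

We will simulate a machine with two stacks. It empties the first stack onto the second and then exchanges them.

\begin{defn}
A \emph{sweeping machine} has a finite set $Q$ of states, an alphabet $\Gamma=\{1,\dots,G-1\}$, and a transition function
\[
\delta:Q\times\{0,\dots,G-1\}\to(Q\cup\{\halt\})\times\Gamma
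\]
such that $\delta(q,a)$ can name $\halt$ only if $a=0$. A \emph{configuration} is a triple $\kappa=(q,v,w)$ with $q\in Q$ and $v,w\in\Gamma^*$. The \emph{top} of $v$ is its first letter, or $0$ if $v$ is the empty word $\varepsilon$. If $a$ is the top of $v$ and $\delta(q,a)=(q',c)$, the next configuration is
\[
(q',v',cw)\quad\text{if }v=av',\qquad\qquad (q',cw,\varepsilon)\quad\text{if }v=\varepsilon .
\]
If $q'=\halt$, the machine halts instead.
\end{defn}

A \emph{sweep} consists of the steps up to and including the next one with $v=\varepsilon$. Every sweep is finite, and the machine can halt only at the end of a sweep.

\begin{lem}\label{lem:universal}
There is a sweeping machine for which it is undecidable whether it halts from a given configuration.
\end{lem}

\begin{proof}
Take a universal Turing machine whose head moves in every step. Our letters are its tape symbols, possibly marked with one of its states to indicate the head. At the start of a sweep, $v$ lists the tape and $w$ is empty. Copying $v$ onto $w$ reverses it, so the sweeps alternate in direction, and the finite control remembers the direction. The last step of each sweep writes an additional blank.

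When the sweep reads a marked letter whose instruction moves the head in the current direction, it writes the new symbol and puts the new mark on the next letter written. When it reads a halting mark, it finishes the sweep and halts. All other letters are copied. Until the Turing machine halts, any two consecutive sweeps execute at least one of its steps.
\end{proof}

We fix this machine from now on.

\subsection{Configurations as Points in the Plane}

Let $L:=8G$ be the \emph{stretch factor}. We encode words by
\[
\code{\varepsilon}:=0,\qquad \code{av}:=a+\code{v}/L .
\]
By induction, $0\le\code{v}\le G$. Hence a word $v$ with top $a$ satisfies
\begin{equation}\label{eq:top}
a\le\code{v}\le a+\tfrac18 .
\end{equation}

We call a pair $e=(q,a)\in Q\times\{0,\dots,G-1\}$ a \emph{branch}. The branch of a configuration $(q,v,w)$ consists of $q$ and the top of $v$. If $\delta(e)=(q',c)$, we write $e\to q'$. A step along $e$ acts on the point $(X,Y)=(\code v,\code w)$ by the affine map
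\begin{equation}\label{eq:F}
F_e(X,Y):=\begin{cases}
\bigl(L(X-a),\;c+Y/L\bigr),&a\ge1,\\
\bigl(c+Y/L,\;0\bigr),&a=0.
\end{cases}
\end{equation}
So the only nonlinear task is to choose the branch.

\section{A Small Example with Two Variables}\label{sec:example}

Before treating the machine, we show how a loop can force the simplest case distinction, an absolute value. Consider
\begin{equation}\label{eq:example}
0\le x\le1,\qquad y\ge0,\qquad -x'\le 2x-1\le x',\qquad y'=4y-4x+1 .
\end{equation}

\begin{obs}
For $\theta\in[0,1]$, the loop~(\ref{eq:example}) has exactly one infinite run from $(\theta,\theta^2)$. This run satisfies $x_{t+1}=|2x_t-1|$ and $y_t=x_t^2$ for all $t$.
\end{obs}

\begin{proof}
The stated sequence is a run. In any infinite run, $\Delta_t:=x_t^2-y_t$ is at most $1$, and
\[
\Delta_{t+1}=4\Delta_t+\bigl(x_{t+1}^2-(2x_t-1)^2\bigr).
\]
We have $\Delta_0=0$, and the bracket is nonnegative. If it is ever positive, then $\Delta_t\to\infty$, a contradiction.
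\end{proof}

To see the geometry, fix $(x_d,y_d)=(\frac12,\frac14)$. The inequalities $-x_{t+1}\le2x_t-1\le x_{t+1}$ for $0\le t<d$ define a deformed $d$-cube, and $y_0$ is an affine function on it. The projection to $(x_0,y_0)$ sends the $2^d$ vertices to distinct points of the parabola $y=x^2$. As for the Goldfarb cube, every vertex is visible in the shadow.

In this example, a step that violates $x'=|2x-1|$ is allowed, but it moves the state below the parabola. Later steps magnify the error until a linear inequality detects it. We now arrange the same for the choice of a branch, with detection by the end of the current sweep.

\section{The General Construction}

\subsection{The Variables}

Let $\FF$ be the space of polynomials spanned by $1,X,X^2,Y,Y^2$. Each coordinate of $F_e$ depends on at most one variable, so $f\circ F_e\in\FF$ for all $f\in\FF$.

A state $\mu$ of our loop has five real variables for each branch $e$. We regard them as the values of a linear functional $\mu_e:\FF\to\R$ on the five monomials, and write $\mu_e[f]$ for its value on $f$. We call $\mu_e[1]$ the \emph{mass} of $e$, and put $|\mu|:=\sum_e\mu_e[1]$.

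A configuration $\kappa=(q,v,w)$ with branch $e$ is represented by the state $\mu(\kappa)$ with
\[
\mu(\kappa)_e[f]:=f(\code v,\code w),\qquad \mu(\kappa)_{e'}:=0\quad\text{for }e'\ne e .
\]
Thus both stacks are stored as points on the parabola. For a computation $\kappa_0,\kappa_1,\dots$ that halts, we set $\mu(\kappa_t):=0$ at all times after the halting step.

\subsection{The Constraints}

\begin{defn}
The cone $\CC$ consists of the pairs $(\mu,\mu')$ with the following properties. For every branch $e=(q,a)$ and for both $Z=L(X-a)$ and $Z=Y$,
\begin{equation}\label{eq:box}
0\le\mu_e[Z]\le G\,\mu_e[1],\qquad 0\le\mu_e[Z^2]\le G^2\mu_e[1],
\end{equation}
and the same holds for $\mu'$. For every $q\in Q$ and every $f\in\FF$,
\begin{equation}\label{eq:flow}
\sum_{a=0}^{G-1}\mu'_{(q,a)}[f]=\sum_{e\to q}\mu_e[f\circ F_e].
\end{equation}
\end{defn}

It suffices to require~(\ref{eq:flow}) for the five monomials, so $\CC$ is a linear constraint loop. By~(\ref{eq:F}) and $0\le\code v\le G$, the states $\mu(\kappa_t)$ of any computation form an infinite run. We call it the \emph{faithful} run.

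Equation~(\ref{eq:flow}) does not say how the functional arriving at $q$ is divided among the branches $(q,a)$. Moreover, the functionals need not come from measures, and they can be negative on squares. We have to show that an infinite run cannot exploit this freedom.

\subsection{The Effect of Stretching}

We measure errors by the squared distance from the true content of the first stack. A correct step within a sweep multiplies this quantity by $L^2$. The next lemma shows that reading a wrong letter has a definite cost, and that a wrong branch can pay back only an amount much smaller than $L^2$.

\begin{lem}\label{lem:stretch}
Let $e=(q,a)$, and let $\mu_e$ satisfy~(\ref{eq:box}). Let $v$ be a word, $x=\code v$ and $f=(X-x)^2$.
\begin{itemize}
\item[(i)] $\mu_e[1]\ge0$, and $\mu_e[1]=0$ implies $\mu_e=0$.
\item[(ii)] If $a$ is not the top of $v$, then $\mu_e[f]\ge\frac12\mu_e[1]$.
\item[(iii)] $\mu_e[f\circ F_e]\le4G^2\mu_e[1]$.
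\end{itemize}
\end{lem}

\begin{proof}
Part (i) holds because $1$ and the four polynomials $Z,Z^2$ in~(\ref{eq:box}) form a basis of $\FF$. For either choice of $Z$, for $\alpha\in\R$ and for $\beta\ge0$, expanding the square and using~(\ref{eq:box}) gives
\begin{equation}\label{eq:square}
|\alpha|\,(|\alpha|-2\beta G)\,\mu_e[1]\;\le\;\mu_e[(\alpha+\beta Z)^2]\;\le\;(|\alpha|+\beta G)^2\mu_e[1].
\end{equation}

For (ii), take $Z=L(X-a)$, $\alpha=a-x$ and $\beta=1/L$. Then $\beta G=\frac18$, and $|\alpha|\ge\frac78$ by~(\ref{eq:top}). The factor on the left of~(\ref{eq:square}) is at least $\frac78\cdot\frac58>\frac12$.

For (iii), take $Z=L(X-a)$, $\alpha=-x$, $\beta=1$ if $a\ge1$, and $Z=Y$, $\alpha=c-x$, $\beta=1/L$ if $a=0$. In both cases $f\circ F_e=(\alpha+\beta Z)^2$ with $|\alpha|\le G$ and $\beta\le1$.
\end{proof}

\subsection{Every Infinite Run Is Faithful}

The following is the key lemma. It treats one sweep.

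\begin{lem}\label{lem:sweep}
Let $\kappa_t=(q_t,v_t,w_t)$ be a computation, and let $\ell$ be the length of $v_0$. Let $\mu^0,\mu^1,\dots$ be an infinite run of $\CC$ such that
\begin{equation}\label{eq:start}
\sum_a\mu^0_{(q,a)}=\sum_a\mu(\kappa_0)_{(q,a)}\qquad\text{for all }q\in Q .
\end{equation}
Then $\mu^t=\mu(\kappa_t)$ for $0\le t\le\ell$.
\end{lem}

\begin{proof}
For $0\le t\le\ell$, let $e_t$ be the branch of $\kappa_t$, and define
\[
f_t:=(X-\code{v_t})^2,\qquad D_t:=\mu^t_{e_t}[f_t],\qquad m_t:=\sum_{e\ne e_t}\mu^t_e[1],\qquad \Phi_t:=D_t+\tfrac12m_t .
\]
Write $m_t=m_t'+m_t''$, where $m_t'$ is the mass on wrong branches with state $q_t$, and $m_t''$ is the mass on branches with other states. Both are nonnegative. Lemma~\ref{lem:stretch}(ii) gives
\begin{equation}\label{eq:cost}
D_t+\tfrac12m_t'\le\sum_a\mu^t_{(q_t,a)}[f_t].
\end{equation}
For $t=0$, assumption~(\ref{eq:start}) shows that the right-hand side is $0$ and that $m_0''=0$. Hence $\Phi_0\le0$.

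Now let $t<\ell$. Then $v_t$ is nonempty, so $f_{t+1}\circ F_{e_t}=L^2f_t$. We use~(\ref{eq:cost}) at time $t+1$, then~(\ref{eq:flow}), and then Lemma~\ref{lem:stretch}(iii) for the branches $e\neq e_t$:
\[
D_{t+1}+\tfrac12m_{t+1}'\le\sum_{e\to q_{t+1}}\mu^t_e[f_{t+1}\circ F_e]\le L^2D_t+4G^2m_t .
\]
Since $e_t\to q_{t+1}$, equation~(\ref{eq:flow}) with $f=1$, summed over $q\ne q_{t+1}$, gives $m_{t+1}''\le m_t$. Together with $L^2=64G^2$, this yields
\[
\Phi_{t+1}\le L^2D_t+\bigl(4G^2+\tfrac12\bigr)m_t\le L^2\Phi_t-m_t .
\]
By induction, $\Phi_\ell\le-(m_0+\dots+m_{\ell-1})$.

At time $\ell$ the first stack is empty. Thus $e_\ell=(q_\ell,0)$ and $f_\ell=X^2$, and~(\ref{eq:box}) with $Z=LX$ gives $D_\ell\ge0$. Therefore
\[
\tfrac12m_\ell\le\Phi_\ell\le-(m_0+\dots+m_{\ell-1}),
\]
and all $m_t$ are zero. By Lemma~\ref{lem:stretch}(i), $\mu^t_e=0$ for $e\ne e_t$. Now~(\ref{eq:start}) gives $\mu^0=\mu(\kappa_0)$, and~(\ref{eq:flow}) gives $\mu^t=\mu(\kappa_t)$ for $t=1,\dots,\ell$ in turn.
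\end{proof}

\begin{cor}\label{cor:unique}
The faithful run is the only infinite run of $\CC$ from $\mu(\kappa_0)$.
\end{cor}

\begin{proof}
Lemma~\ref{lem:sweep} applies to the first sweep. If the machine does not halt at time $\ell$, then $\mu^\ell=\mu(\kappa_\ell)$ and~(\ref{eq:flow}) show that~(\ref{eq:start}) holds for $\mu^{\ell+1}$ and $\kappa_{\ell+1}$. So the lemma applies to the next sweep, and we continue by induction. After a halting step, the right-hand side of~(\ref{eq:flow}) is zero for all $q\in Q$. All later states are then zero by Lemma~\ref{lem:stretch}(i).
\end{proof}

\subsection{The Loop}

The faithful run loses its mass exactly when the machine halts. It remains to forbid this loss, and to rescale the run so that it becomes integral.

\begin{thm}\label{thm:main}
There are a fixed linear constraint loop with integer coefficients and a computable map from configurations $\kappa_0$ to integer vectors $z^0$ with the following properties.
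\begin{itemize}
\item[(i)] If the machine halts from $\kappa_0$, the loop has no infinite real run from $z^0$.
\item[(ii)] Otherwise it has exactly one infinite real run from $z^0$, and this run is integral.
\end{itemize}
Hence termination of this loop from a given integer state is undecidable over $\R$, over $\Q$ and over $\Z$.
\end{thm}

\begin{proof}
The loop is
\[
(L^2z,z')\in\CC,\qquad |z'|=L^2|z|,
\]
with denominators cleared. Recall that $|z|$ denotes the total mass, a linear function of $z$. Let $k$ be the total length of the two words in $\kappa_0$, and put $z^0:=L^{2k}\mu(\kappa_0)$.

Since $\CC$ is a cone, $z^0,z^1,\dots$ is a run if and only if the states $\mu^t:=L^{-2(k+t)}z^t$ form a run of $\CC$ with $|\mu^t|=1$ for all $t$. By Corollary~\ref{cor:unique}, an infinite such run exists exactly when the machine does not halt, and it is then the faithful one. The words in $\kappa_t$ have length at most $k+t$, so their codes are integer multiples of $L^{-(k+t)}$. Hence $z^t$ is integral. Undecidability follows from Lemma~\ref{lem:universal}.
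\end{proof}

\subsection{Linear Control Systems and Markov Decision Processes}

One free real number per step is enough for undecidability. Recall that a system $\xi_{t+1}=A\xi_t+Bu_t$ with scalar input $u_t$ is \emph{controllable} if $B,AB,\dots,A^{n-1}B$ span $\R^n$.

\begin{cor}\label{cor:control}
There is an $n_0$ with the following property. For every controllable rational system with scalar input and dimension $n\ge n_0$, there is a full-dimensional rational polytope $\PP=-\PP$ for which this question is undecidable: given $\xi_0\in\Q^n$, are there inputs $u_t\in[-1,1]$ such that $\xi_t\in\PP$ for all $t$?
\end{cor}

\begin{proof}
Let $N$ be the number of variables of $\mu$, and put $p:=N+1$ and $n_0:=2p$. By~(\ref{eq:box}), the set $\RR:=\{(\mu,\mu')\in\CC:|\mu|=|\mu'|=1\}$ is a polytope. We scale all states by a fixed rational factor so that $\RR\subseteq[-\frac12,\frac12]^{2N}$.

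First consider the shift register, which maps $(\xi^1,\dots,\xi^n)$ to $(\xi^2,\dots,\xi^n,u)$. For $j=1,\dots,p$, define $\PP_j\subseteq\R^n$ by
\[
\xi^i=1\quad\text{if }i\equiv j \pmod p,\qquad -\tfrac12\le\xi^i\le\tfrac12\quad\text{otherwise}.
\]
For $j=1$ we also require that $\xi$ begins with $(1,\mu,1,\mu')$ for some $(\mu,\mu')\in\RR$. Let $\PP$ be the convex hull of all the sets $\pm\PP_j$ and the cube $[-\frac12,\frac12]^n$.

For $j\le p$, all these sets except $\PP_j$ satisfy $\xi^j\le\frac12$. Hence $\PP_j$ is the face $\xi^j=1$ of $\PP$. A trajectory that stays in $\PP$ must therefore pass from $\PP_j$ to $\PP_{j-1}$, where $\PP_0:=\PP_p$. It follows that the infinite trajectories in $\PP$ that start with $\xi^1=1$ are exactly the sliding windows of the sequences
\[
1,\ \mu^0,\ 1,\ \mu^1,\ 1,\ \mu^2,\ \dots
\]
in which $\mu^0,\mu^1,\dots$ is a run of $\RR$. Let $\xi_0$ consist of the first $n$ entries of the sequence formed in this way from the faithful run. By Corollary~\ref{cor:unique}, $\xi_0$ can be kept in $\PP$ if and only if the machine does not halt.

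A general controllable system has companion form after a rational change of coordinates. It is then a shift register whose new entry is $u$ plus a linear function of the state. Shrinking $\PP$ and $\xi_0$ by a fixed factor ensures that every step within $\PP$ uses an input in $[-1,1]$.
\end{proof}

\begin{cor}
There are a fixed Markov decision process and a fixed polytope $H$ of distributions on its states for which this question is undecidable: given a rational initial distribution, is there a randomized strategy that keeps the distribution in $H$ at all times?
\end{cor}

\begin{proof}
Take the states $(i,\pm)$ for $1\le i\le n_0$. For $i>1$, the state $(i,\pm)$ moves to $(i-1,\pm)$. At $(1,\pm)$, the strategy chooses between $(n_0,+)$ and $(n_0,-)$. Identify $\xi\in[-1,1]^{n_0}$ with the distribution that gives $(i,\pm)$ probability $(1\pm\xi^i)/(2n_0)$. Under any strategy, $\xi$ evolves as in the shift register. Every sequence of inputs in $[-1,1]$ is realized by choosing $(n_0,+)$ with probability $(1+u_t)/2$ at time $t$. Let $H$ be the polytope $\PP$ constructed above for the shift register.
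\end{proof}

\section{Termination from All States}

Our construction needs an initial state on the parabola. We now show that over $\R$ no construction can do without a condition on the initial state. The reason is that a loop with an infinite run also has one of a simple form. This extends the role of positive eigenvalues in~\cite{Tiw} and of geometric series in~\cite{LH}. Testing positivity separately at each positive real number is also the idea behind the criterion of~\cite{EMT} for modules of polynomials.

\subsection{Slacks and Growth Rates}

Add a variable $h$ to~(\ref{eq:loop}), and consider the homogeneous system
\begin{equation}\label{eq:hom}
hb-Ax-A'x'\ge0,\qquad h'-h\ge0,\qquad h-h'\ge0,\qquad h\ge0 .
\end{equation}
We write it as $C_0z+C_1z'\ge0$ with $z=(x,h)\in\R^{n+1}$, and put $C(\lambda):=C_0+\lambda C_1$. Let $\sigma$ be the shift of sequences, $(\sigma z)_t=z_{t+1}$. The \emph{slack} of a sequence $z$ is $C(\sigma)z$. The \emph{rate} of a nonnegative sequence $r$ is $\limsup_t r_t^{1/t}\in[0,\infty]$.

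A \emph{term} is a sequence $\lambda^tp(t)$ with a real \emph{base} $\lambda>0$ and a vector $p$ of real polynomials. Its slack is a term with the same base. In each row, the slack of a finite sum of terms is either zero or eventually of constant sign. Such a sum \emph{covers} a row if its slack there is eventually positive. It is \emph{$J$-feasible} if each row in $J$ is covered or has zero slack.

Suppose that~(\ref{eq:loop}) has an infinite run. Let $z$ be the corresponding solution of~(\ref{eq:hom}) with $h=1$. Let $s\ge0$ be its slack, and let $\rho_i$ be the rate of row $i$ of $s$. We will cover all rows of positive rate by a sum of terms.

We use linear programming over the field $\R(\lambda)$, ordered by the sign of a function just to the left, or just to the right, of a point $\rho$. ``Just to the left of $\infty$'' means for all large $\lambda$. The lemmas of Farkas and Stiemke and the duality theorem hold over every ordered field. Finitely many inequalities in this field remain true when a real $\lambda$ close enough to $\rho$, on the chosen side, is substituted.

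\subsection{Terms with Base Below a Given Rate}

\begin{lem}\label{lem:decay}
Let $0<\rho\le\infty$. Let $r_i$ be finitely many nonnegative sequences, with $r_{i,t}=o(\rho^t)$ if $\rho<\infty$. Suppose that $\sum_iy_i(\sigma)r_i=0$ for real polynomials $y_i$ that are positive just to the left of $\rho$. Then every $r_i$ has rate less than $\rho$.
\end{lem}

\begin{proof}
Let $D\ge1$ bound the degrees $d_i$ of the $y_i$. If $\rho=\infty$, the leading coefficients $c_i$ are positive. Put $g_t:=\sum_ic_ir_{i,t+d_i}$. The relation gives $g_t\le K(g_{t-1}+\dots+g_{t-D})$ for $t\ge D$ and a constant $K$, so all rates are finite.

If $\rho<\infty$, we may assume $\rho=1$, after replacing $r_{i,t}$ by $r_{i,t}\rho^{-t}$ and $y_i(\lambda)$ by $y_i(\rho\lambda)$. Write
\[
y_i(\lambda)=(1-\lambda)^{k_i}w_i(\lambda)=y_i(1)+(1-\lambda)\hat y_i(\lambda),\qquad w_i(1)>0 .
\]
We use induction on $\max_ik_i$. Let $R_{i,t}:=\sum_{\tau\ge t}r_{i,\tau}$. Sum the relation over all times from $t$ on. The parts containing $1-\sigma$ telescope, and the $r_i$ tend to zero, so
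\begin{equation}\label{eq:tails}
g_t:=\sum_{i:\,k_i=0}w_i(1)R_{i,t}=-\sum_i(\hat y_i(\sigma)r_i)_t .
\end{equation}
In particular, $R_i$ is finite and tends to zero whenever $k_i=0$.

If all $k_i$ are zero, the right-hand side of~(\ref{eq:tails}) is at most $K(g_t-g_{t+D})$ for some constant $K>1$. Thus $g_{t+D}\le(1-1/K)g_t$, and all $r_i$ decay exponentially. Otherwise consider the sequence
\[
\sum_{i:\,k_i=0}w_i(\sigma)R_i+\sum_{i:\,k_i>0}(1-\sigma)^{k_i-1}w_i(\sigma)r_i .
\]
It is annihilated by $1-\sigma$, because $(1-\sigma)R_i=r_i$, and it tends to zero. Hence it is zero. The induction hypothesis applies to this relation, and $r_i\le R_i$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:below}
Let $0\le\rho'<\rho\le\infty$. Let $J$ be a set of rows, with $s_{i,t}=o(\rho^t)$ for all $i\in J$ if $\rho<\infty$. Then there is a $J$-feasible sum of terms of degree zero, with bases in $(\rho',\rho)$, that covers every $i\in J$ with $\rho_i=\rho$.
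\end{lem}

\begin{proof}
We use induction on $|J|$. If no row in $J$ has rate $\rho$, take the empty sum. Otherwise order $\R(\lambda)$ to the left of $\rho$, and let $C_J$ consist of the rows of $C$ in $J$. By Stiemke's lemma, either $y^TC_J=0$ for a vector $y$ with all entries positive, or there is a vector $u$ with $C_Ju\ge0$ and $C_Ju\ne0$.

In the first case we may take $y$ to be polynomial. Then $\sum_{i\in J}y_i(\sigma)s_i=0$, which contradicts Lemma~\ref{lem:decay}. So $u$ exists. Let $J'\subsetneq J$ be the set of rows in which $C_Ju$ is zero, and take the sum given by induction for $J'$. Add the term $\lambda^tu(\lambda)$, for a real $\lambda\in(\rho',\rho)$ that is close enough to $\rho$ and exceeds all bases used so far. Its slack $\lambda^tC(\lambda)u(\lambda)$ is zero on $J'$. On $J\setminus J'$ it is positive and dominates the other terms.
\end{proof}

\subsection{Terms with Base Equal to a Given Rate}

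\begin{lem}\label{lem:at}
Let $0<\rho<\infty$, let $J$ be a set of rows of rate at most $\rho$, and let $i\in J$ satisfy $\sum_ts_{i,t}\rho^{-t}=\infty$. Then there is a $J$-feasible term $\rho^tp(t)$ of degree at most $n+1$ that covers $i$.
\end{lem}

\begin{proof}
Delete all rows outside $J$. The series $S(\lambda):=\sum_ts_t\lambda^{-t-1}$ converges for $\lambda>\rho$. It is nonnegative there, and $S_i(\lambda)\to\infty$ as $\lambda\downarrow\rho$. With $c:=C_1z_0$, we have the identity of formal series
\begin{equation}\label{eq:gen}
C(\lambda)\sum_tz_t\lambda^{-t-1}=S(\lambda)+c .
\end{equation}
So every polynomial vector $y$ with $y^TC=0$ satisfies $y^T(S+c)=0$, formally and hence for all real $\lambda>\rho$. A polynomial basis of the left kernel of $C$ over $\R(\lambda)$ gives a basis of the left kernel of $C(\lambda)$ for all but finitely many real $\lambda$. Therefore $S(\lambda)+c$ lies in the column space of $C(\lambda)$ for all $\lambda$ just to the right of $\rho$.

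Order $\R(\lambda)$ to the right of $\rho$, and consider the linear program
\[
\text{maximize }(Cu)_i\quad\text{subject to }Cu\ge c .
\]
It is feasible, since a Farkas certificate would contradict the previous paragraph after substitution. If it has an optimal value $\varphi$, substitution in an optimal dual solution shows that $\varphi(\lambda)\ge S_i(\lambda)+c_i$ just to the right of $\rho$. The rational function $\varphi$ then tends to $+\infty$, so it has a pole at $\rho$. Whether the program is bounded or not, there is thus a real $\eta>0$ for which
\[
Cu\ge c,\qquad(\lambda-\rho)(Cu)_i\ge\eta
\]
is feasible over $\R(\lambda)$.

Take a solution $u$ obtained by setting some variables to zero and solving a nonsingular square subsystem with equality. There are $n+1$ variables. The coefficients have degree at most one, except in the last row, where they have degree at most two. By Cramer's rule, $u$ has a pole of order at most $n+2$ at $\rho$. Let $U$ be its principal part at $\rho$. Since
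\begin{equation}\label{eq:binom}
(\lambda-\rho)^{-k}=\sum_{t\ge0}\binom{t}{k-1}\rho^{t-k+1}\lambda^{-t-1},
\end{equation}
we have $U=\sum_t\tilde z_t\lambda^{-t-1}$ for a term $\tilde z$ with base $\rho$ and degree at most $n+1$.

As in~(\ref{eq:gen}), the slack of $\tilde z$ has the generating function $CU-C_1\tilde z_0$. This function vanishes at infinity, has no pole other than $\rho$, and differs from $Cu$ by a function regular at $\rho$. Hence it is the principal part of $Cu$. Each entry of $Cu$ is bounded below as $\lambda\downarrow\rho$, so its principal part is zero or has a positive coefficient of highest order. Entry $i$ does have a pole. By~(\ref{eq:binom}), $\tilde z$ is $J$-feasible and covers $i$.
\end{proof}

\subsection{The Decision Procedure}

\begin{thm}\label{thm:uniform}
The loop~(\ref{eq:loop}) has an infinite real run if and only if it has one of the form
\begin{equation}\label{eq:normal}
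x_t=p_0(t)+\sum_{j=1}^m\lambda_j^t\,p_j(t),\qquad\lambda_1>\dots>\lambda_m>1,
\end{equation}
where the $p_j$ are vectors of real polynomials of degree at most $n+1$, possibly zero. Uniform termination over $\R$ is decidable in polynomial space.
\end{thm}

\begin{proof}
Suppose that there is an infinite run, with $s$ and $\rho_i$ as above. For each positive value $\rho$ among the $\rho_i$, let $\rho'$ be the next smaller value, or $0$ if there is none. Let $J$ be the set of rows of rate at most $\rho$. We construct a $J$-feasible sum $z^\rho$, with bases in $(\rho',\rho]$, that covers all rows of rate $\rho$.

For $\rho=\infty$, this is Lemma~\ref{lem:below}. For $\rho<\infty$, let $J'$ be the set of $i\in J$ with $\sum_ts_{i,t}\rho^{-t}<\infty$. Take the sum from Lemma~\ref{lem:below} for $J'$, and add the terms from Lemma~\ref{lem:at} for all $i\in J\setminus J'$. On $J'$ all these contributions are feasible, and the rows of rate $\rho$ are covered. On $J\setminus J'$ the terms with base $\rho$ give a positive slack that dominates the rest.

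Now add up the sums $z^\rho$. A row of rate $\rho>0$ is covered by $z^\rho$. The sums for larger rates are feasible in this row. Those for smaller rates have bases at most $\rho'$, so they are dominated. In a row of rate $0$, all the sums are feasible. The total is therefore feasible in every row, and it covers the row $h\ge0$, whose rate is $1$. By~(\ref{eq:hom}), its $h$-coordinate is a positive constant, which we scale to $1$.

Combine terms with equal bases. Keep the term with base $1$. For each of the $m$ original rows, also keep the term of largest base that has nonzero slack there, if that base exceeds $1$. Delete all other terms. In each row, either the dominant term survives or the slack becomes zero. We obtain a sequence~(\ref{eq:normal}) that satisfies~(\ref{eq:loop}) for all large $t$, and a shift of time turns it into a run of the same form. The converse is trivial.

Finally, regard the $\lambda_j$ and the coefficients of the $p_j$ as unknowns. In each row, the slack of~(\ref{eq:normal}) is a combination of the sequences $\lambda_j^tt^k$ and $t^k$, with coefficients of degree at most two in the unknowns. It is eventually nonnegative exactly when these coefficients all vanish, or the first nonzero one in order of decreasing growth is positive. So the existence of an infinite run is an existential sentence over $\R$ of polynomial length. Such sentences can be decided in polynomial space~\cite{Can}.
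\end{proof}

\section{Conclusion}

One system of linear inequalities can simulate a Turing machine if its initial state lies on a suitable parabola. Termination from a given state is therefore undecidable over $\R$, $\Q$ and $\Z$, and so are the corresponding safety questions for linear control systems and Markov decision processes. Without an initial state, the problem over $\R$ is decidable.

The undecidability concerns exact questions. The states used in Corollary~\ref{cor:control} lie on the boundary of the safe polytope, and the result does not rule out approximating invariant sets. We have not tried to minimize the number of variables. The smallest number for which Theorem~\ref{thm:main} holds remains open, as does uniform termination over $\Q$ and $\Z$.

\end{document}
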